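\documentclass[journal,twocolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{How close to optimal can selector control be when the horizon is unknown?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear monotone systems with concave step responses, one selector controller is known to be optimal for all horizons. We determine how much of this property survives without concavity. The systems considered start at rest, respond monotonically to one non-negative input, and must respect their limits also after the input is switched off. The objective is the total input delivered by an unknown time $t_f\leq N$. For linear systems, and whenever the safe inputs form a convex set, the worst-case factor lost by the best controller is exactly Landau's constant $G_N=\frac{1}{\pi}\ln N+O(1)$. Without convexity it is $(1+\sqrt{4N+1})/2$. For externally positive linear systems of order $n$, with no bound on the horizon, it is $\ln n+O(\ln\ln n)$.
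\end{abstract}

\section{INTRODUCTION}
The solution of a finite-horizon optimal control problem usually depends on the time that remains. Many industrial controllers do not know this time. A selector controller runs one loop for each constraint and applies the smallest of the proposed inputs~\cite{pid}. The constant-current-constant-voltage charger is a familiar example, and it behaves in the same way whether the battery will be unplugged after ten minutes or after an hour.

Taghavian, Drummond and Johansson~\cite{TDJ} showed that this ignorance can be free. For linear monotone problems with concave step responses, they proved that the bang-ride law, which always applies the largest admissible input, is optimal~\cite[Theorem~3]{TDJ}. This law involves neither the horizon nor the cost, so one selector solves all these problems at once. They also gave an example in which the law is not optimal. Necessary conditions for optimality in monotone problems are derived in~\cite{DCHCG,Shi}, and bang-ride optimality for diffusion-limited transport is proved in~\cite{MM}.

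When the bang-ride law fails, one may hope to repair it by adding loops, filters or other logic. The works above do not say how much such a repair can achieve. This paper answers that question for all controllers that are not told the horizon.

\subsection{Contributions}
We consider systems that start at rest and whose outputs increase with a single non-negative input. The constraints remain in force after the input is switched off. The \emph{price} $\rho_N$ of a system is the smallest factor within which one controller can approximate the largest deliverable total input for every horizon $t_f\leq N$. The result of~\cite{TDJ} gives $\rho_N=1$ for linear systems with concave step responses. We prove the following.
\begin{itemize}
\item If the safe inputs form a convex set, then $\rho_N$ is at most Landau's constant
\begin{equation}\label{eqn:landau}
G_N=\sum_{k=0}^N r_k^2,\qquad r_k=\frac{1}{4^k}\binom{2k}{k}.
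\end{equation}
For every $N\geq1$, equality holds for a stable, internally positive linear system with one output (Theorem~\ref{thm:convex}).
\item Without convexity, $\rho_N\leq(1+\sqrt{4N+1})/2$, and smooth scalar systems come arbitrarily close to this bound (Theorem~\ref{thm:nonconvex}).
\item For externally positive linear systems of order $n$, the price is at most $\ln n+\ln\ln n+O(1)$, whatever the horizon and the number of outputs. Some stable single-output systems in this class have price at least $\ln n-2\ln\ln n-O(1)$ when the horizon is unbounded (Theorem~\ref{thm:order}).
\end{itemize}
Thus no selector, however many loops it has, extends the result of~\cite{TDJ} to all positive linear systems, even up to a constant factor. Conversely, for finite $N$ and outputs that increase strictly with the current input, one extra model-based linear loop attains $\rho_N$ (Proposition~\ref{prop:selector}).

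Section~\ref{sec:problem} defines the price, and Section~\ref{sec:methods} relates it to costs and controllers. The bounds are proved in Section~\ref{sec:price} and applied to battery charging in Section~\ref{sec:battery}. Section~\ref{sec:conclusion} concludes.

\subsection{Notation}
Inequalities between vectors or sequences hold entry by entry. The words increasing and decreasing are meant in the weak sense. For a real sequence $u$ we write $q_T(u)=\sum_{t=0}^Tu_t$ and $q_{-1}(u)=0$, and we call $q_T(u)$ the charge at time $T$. The numbers $r_k$ in (\ref{eqn:landau}) are the Taylor coefficients of $(1-z)^{-1/2}$. They decrease from $r_0=1$ and satisfy
\begin{equation}\label{eqn:rr}
\sum_{k=0}^t r_{t-k}r_k=1,\quad t\in\mathbb{N}_0.
\end{equation}
Stirling's formula gives $r_k^2=1/(\pi k)+O(k^{-2})$, and hence $G_N=\frac1\pi\ln N+O(1)$.

\section{MONOTONE PROBLEMS WITH AN UNKNOWN HORIZON}\label{sec:problem}
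We study the system
\begin{equation}\label{eqn:system}
x_{t+1}=f(x_t,u_t),\quad y_t=h(x_t,u_t),\quad t\in\mathbb{N}_0,
\end{equation}
with $x_t\in\mathbb{R}^n$, $u_t\in\mathbb{R}$ and $y_t\in\mathbb{R}^p$. The output sequence produced by $u$ is denoted by $y(u)$. The limits $u_{\max}$ and $y_{i,\max}$ are positive constants.

\begin{definition}
An input is \emph{safe} if $0\leq u_t\leq u_{\max}$ and $y_t(u)\leq y_{\max}$ for all $t\in\mathbb{N}_0$. The set of safe inputs is $\mathcal{S}$, and $\mathcal{S}_T$ consists of those that vanish after time $T$.
\end{definition}

\begin{assumption}[start at rest]\label{ass:rest}
The functions $f$ and $h$ are continuous and vanish at $(0,0)$, and $x_0=0$.
\end{assumption}

\begin{assumption}[monotone response]\label{ass:mon}
If $0\leq u\leq\hat u$, then $y(u)\leq y(\hat u)$.
\end{assumption}

\begin{assumption}[non-triviality]\label{ass:nontrivial}
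Some non-zero input is safe.
\end{assumption}

Assumption~\ref{ass:mon} holds for monotone control systems~\cite{AS} with increasing output maps. For a linear system,
\begin{equation}\label{eqn:lin}
f(x,u)=Ax+Bu,\quad h(x,u)=Cx+Du,
\end{equation}
it means \emph{external positivity}: the impulse response $g_0=D$, $g_t=CA^{t-1}B$ is non-negative. The system is \emph{internally positive} if $A,B,C,D\geq0$.

The largest charge that can be delivered safely by a known time $T$ is
$$
\psi_T=\sup_{u\in\mathcal{S}}q_T(u).
$$

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{ass:rest}--\ref{ass:nontrivial}, the following statements hold.
\begin{itemize}
\item[1)] If $0\leq u\leq\hat u$ and $\hat u\in\mathcal{S}$, then $u\in\mathcal{S}$.
\item[2)] If $u\in\mathcal{S}$, then $(u_s,u_{s+1},\dots)\in\mathcal{S}$ for all $s\geq0$.
\item[3)] The value $\psi_T$ is positive, increasing in $T$, and attained in $\mathcal{S}_T$. Moreover,
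\begin{equation}\label{eqn:subadd}
\psi_t\leq\psi_T+\psi_{t-T-1},\quad 0\leq T<t.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Point~1 follows from Assumption~\ref{ass:mon}. For point~2, replace $u_0,\dots,u_{s-1}$ by zero. The new input is safe and gives $x_s=0$, so time invariance proves the claim. For point~3, truncating a safe input after time $T$ keeps it safe, and $\mathcal{S}_T$ is compact by continuity. Shifting a non-zero safe input shows that $\psi_0>0$, and $\psi_T$ increases because inputs are non-negative. Finally, split $q_t(u)$ after time $T$ and apply point~2 to obtain (\ref{eqn:subadd}).
\end{proof}

\begin{definition}
For $N\in\mathbb{N}_0\cup\{\infty\}$, the \emph{price} $\rho_N$ is the infimum of all $\rho>0$ for which some $u\in\mathcal{S}$ satisfies
\begin{equation}\label{eqn:price}
q_T(u)\geq\psi_T/\rho\quad\text{for all integers }0\leq T\leq N.
\end{equation}
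\end{definition}
For finite $N$ the infimum is attained, since $\mathcal{S}_N$ is compact.

In~\cite{TDJ}, the constraints are imposed only up to the horizon. This can only increase the benchmark $\psi_T$, and the proofs of our lower bounds remain valid. However, no upper bound is then possible. For $g=(\varepsilon,1,0,\dots)$, $y_{\max}=1$ and $u_{\max}=1/\varepsilon$, the benchmark at time $0$ would be $1/\varepsilon$, while a non-negative input that is feasible at time $1$ has $u_0\leq1$. Requiring safety at all times removes this end effect.

\subsection{Related problems}
Consider a linear problem covered by~\cite[Theorem~3]{TDJ} whose impulse response is non-negative and decreasing. If the past inputs are non-negative, then $u_t=0$ gives $y_t\leq y_{t-1}$. By induction, the bang-ride input is non-negative, and hence safe. It maximizes every $q_T$ by that theorem, so $\rho_\infty=1$.

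An input with price one is analogous to an earliest arrival flow~\cite{Gale}. Approximation at all horizons has been studied for such flows~\cite{GKSS} and in incremental maximization~\cite{BDGH,BDST}. The closest quantitative result we know is due to Balseiro, Kroer and Kumar~\cite{BKK}, who show that an unknown horizon costs an essentially logarithmic factor in online allocation of a fixed budget. Our constraints are generated by a time-invariant dynamical system. The resulting shift property in Lemma~\ref{lem:basic} is what determines the exact constants below.

\section{SOLUTION METHODS}\label{sec:methods}
This section shows that $\rho_N$ governs a whole family of costs, and that it is the best guarantee available to selector control.

\subsection{Open-loop sequences}
Consider maximizing over $\mathcal{S}$ a cost $J(u)=\sum_{t=0}^{t_f}w_tu_t$ with $w_0\geq\dots\geq w_{t_f}\geq0$. The linear monotone costs of~\cite{TDJ} have this form when $x_0=0$, because their weights are an increasing step response read backwards. With $w_{t_f+1}=0$, summation by parts gives
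\begin{equation}\label{eqn:abel}
\sum_{t=0}^{t_f}w_tu_t=\sum_{T=0}^{t_f}(w_T-w_{T+1})q_T(u).
\end{equation}
Hence an input satisfying (\ref{eqn:price}) is within a factor $\rho$ of optimal for all these costs and all $t_f\leq N$. When $\mathcal{S}$ is convex and $N$ is finite, the best such input is found from $N+2$ convex programs: one for each $\psi_T$, and one that maximizes $\min_T q_T(u)/\psi_T$.

\subsection{Closed-loop policies}
Consider any deterministic controller that is not given $t_f$ and is switched off after time $t_f$. It may be dynamic, nonlinear or time-varying, and it may know the model, the limits and $N$. The inputs it produces for different $t_f$ are truncations of one sequence. If they are safe, the controller cannot guarantee a factor smaller than $\rho_N$.

A selector attains this factor. Suppose, as in~\cite{TDJ}, that each $h_i$ is strictly increasing in $u$. Let $K_i(x)$ be the solution $u$ of $h_i(x,u)=y_{i,\max}$, or $+\infty$ if there is none. The bang-ride law is
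\begin{equation}\label{eqn:selector}
u_t=\min\{u_{\max},K_1(x_t),\dots,K_p(x_t)\}.
\end{equation}

\begin{proposition}\label{prop:selector}
Let Assumptions~\ref{ass:rest}--\ref{ass:nontrivial} hold, let $N$ be finite, and let each $h_i$ be strictly increasing in $u$. Then one can add to the minimum in (\ref{eqn:selector}) a fixed affine function of the last $N$ inputs so that the resulting selector, switched off after any $t_f\leq N$, is safe and delivers at least $\psi_{t_f}/\rho_N$.
\end{proposition}
\begin{proof}
Let $u^\star\in\mathcal{S}_N$ attain $\rho_N$. Since $u^\star_0>0$, the equations $\sum_{k=0}^t\kappa_ku^\star_{t-k}=1$, $0\leq t\leq N$, determine $\kappa_0>0$ and $\kappa_1,\dots,\kappa_N$. Add the term
$$
\frac{1}{\kappa_0}\Bigl(1-\sum_{k=1}^N\kappa_ku_{t-k}\Bigr),
$$
where inputs at negative times are zero. If $u$ agrees with $u^\star$ before time $t\leq N$, this term equals $u_t^\star$. The other terms are at least $u^\star_t$, because $u^\star$ is safe. By induction, the selector reproduces $u^\star$ up to time $N$.
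\end{proof}
The new term is the bang-ride loop of the artificial linear constraint $\sum_{k=0}^N\kappa_ku_{t-k}\leq1$.

\section{THE PRICE OF AN UNKNOWN HORIZON}\label{sec:price}
A first-order example already has a price above one. Let $y_t=u_t/2+u_{t-1}$ and $u_{\max}=y_{\max}=1$. The inputs $(1,0,\dots)$ and $(1/2,1,0,\dots)$ are safe, so $\psi_0=1$ and $\psi_1\geq3/2$. If a safe input satisfies (\ref{eqn:price}) with $N=1$, then
$$
1\geq y_1=\frac{q_0(u)+q_1(u)}{2}\geq\frac{5}{4\rho}.
$$
Thus $\rho_1\geq5/4=G_1$.

The next lemma will show that no linear system is worse, and it gives the corresponding bound for every $N$. Landau~\cite{Landau} proved that the first $N+1$ Taylor coefficients of an analytic function bounded by one in the unit disk have a sum of modulus at most $G_N$. We use the Enestr\"om--Kakeya argument to reduce our inequality to his, and repeat his short proof for completeness.

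\begin{lemma}\label{lem:landau}
Let $a_0\geq\dots\geq a_N\geq0$ with $a_0>0$, and define $v_0,\dots,v_N$ by
\begin{equation}\label{eqn:av}
\sum_{s=0}^ta_{t-s}v_s=1,\quad 0\leq t\leq N.
\end{equation}
Then $v\geq0$ and $\sum_{k=0}^Na_kv_k\leq G_N$.
\end{lemma}
\begin{proof}
We have $v_0=1/a_0$. Subtracting consecutive equations in (\ref{eqn:av}) gives
$$
a_0v_t=\sum_{k=1}^t(a_{k-1}-a_k)v_{t-k},\quad t\geq1,
$$
so $v\geq0$ by induction.

Put $P(z)=\sum_{k=0}^Na_kz^k$ and $P^*(z)=\sum_{k=0}^Na_kz^{N-k}$. With $a_{N+1}=0$,
$$
(1-z)P(z)=a_0-\sum_{k=1}^{N+1}(a_{k-1}-a_k)z^k.
$$
For $|z|<1$, the last sum has modulus at most $a_0|z|$, so $P(z)\neq0$. The roots $\zeta_1,\dots,\zeta_N$ of $P^*$ therefore satisfy $|\zeta_j|\leq1$. As $P^*$ has real coefficients,
$$
\Phi(z):=\frac{P^*(z)}{P(z)}=\prod_{j=1}^N\frac{z-\bar\zeta_j}{1-\zeta_jz}.
$$
This function is analytic and bounded by one in the open unit disk, because
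$$
|1-\zeta z|^2-|z-\bar\zeta|^2=(1-|\zeta|^2)(1-|z|^2).
$$

By (\ref{eqn:av}), the numbers $v_0,\dots,v_N$ are the first Taylor coefficients of $1/((1-z)P(z))$. Hence $\sum_ka_kv_k$ is the coefficient of $z^N$ in $\Phi(z)/(1-z)$. Let $r(z)=\sum_{k=0}^Nr_kz^k$. By (\ref{eqn:rr}), $r(z)^2$ agrees with $1/(1-z)$ up to degree $N$, so the same number is the coefficient of $z^N$ in $\Phi(z)r(z)^2$. For $0<\xi<1$, the formulas of Cauchy and Parseval give
$$
\sum_{k=0}^Na_kv_k\leq\frac{\xi^{-N}}{2\pi}\int_0^{2\pi}|r(\xi e^{\mathrm{i}\theta})|^2d\theta\leq\xi^{-N}G_N.
$$
Let $\xi\to1$.
\end{proof}

\subsection{Nonlinear systems}
The set $\mathcal{S}$ is convex for linear systems. It is also convex when the components of $f$ and $h$ are convex and increasing on the non-negative orthant, since every output is then a convex function of the input. Such systems are discrete-time counterparts of the convex-monotone systems in~\cite{RB}.

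\begin{theorem}\label{thm:convex}
Let $1\leq N<\infty$.
\begin{itemize}
\item[1)] If Assumptions~\ref{ass:rest}--\ref{ass:nontrivial} hold and $\mathcal{S}$ is convex, then $\rho_N\leq G_N$.
\item[2)] Equality holds for the limits $u_{\max}=y_{\max}=1$ and the linear system with impulse response
\begin{equation}\label{eqn:extremal}
g=(r_N,r_{N-1},\dots,r_0,0,0,\dots).
\end{equation}
This system has a stable, internally positive realization of order $N$ with $D>0$.
\end{itemize}
\end{theorem}
\begin{proof}
The set $\mathcal{S}_N$ is convex and compact. By the minimax theorem,
\begin{align*}
\frac1{\rho_N}&=\max_{u\in\mathcal{S}_N}\min_{T\leq N}\frac{q_T(u)}{\psi_T}\\
&=\min_{\lambda}\max_{u\in\mathcal{S}_N}\sum_{T=0}^N\frac{\lambda_T}{\psi_T}q_T(u),
\end{align*}
where $\lambda$ ranges over the probability vectors in $\mathbb{R}^{N+1}$. Take a minimizing $\lambda$ and set $a_k=\sum_{T=k}^N\lambda_T/\psi_T$. This sequence is non-negative and decreasing, $a_0>0$, and
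\begin{equation}\label{eqn:dual}
\sum_{k=0}^Na_ku_k\leq\frac1{\rho_N}\quad\text{for all }u\in\mathcal{S}_N.
\end{equation}
Let $v$ be given by (\ref{eqn:av}). Fix $T\leq N$ and let $b\in\mathcal{S}_T$ attain $\psi_T$. By Lemma~\ref{lem:basic}, inequality (\ref{eqn:dual}) applies to every shift of $b$, that is,
$$
\sum_{k=s}^Ta_{k-s}b_k\leq\frac1{\rho_N},\quad s=0,\dots,T.
$$
Multiply by $v_s\geq0$ and sum over $s$. By (\ref{eqn:av}), each $b_k$ receives the coefficient one, so $\psi_T\leq q_T(v)/\rho_N$. Consequently,
$$
\rho_N\leq\sum_{T=0}^N\lambda_T\frac{q_T(v)}{\psi_T}=\sum_{k=0}^Na_kv_k\leq G_N
$$
by Lemma~\ref{lem:landau}. This proves point~1.

The response (\ref{eqn:extremal}) is realized by a delay line that stores the last $N$ inputs, with $C=(r_{N-1},\dots,r_0)$ and $D=r_N$. For $T\leq N$, consider the input
$$
b^{(T)}=(r_T,r_{T-1},\dots,r_0,0,0,\dots),
$$
whose entries lie in $[0,1]$. Its output at time $t$ is the sum of $r_jr_k$ over all $0\leq j\leq N$ and $0\leq k\leq T$ with $j+k=N+T-t$. This sum is at most one by (\ref{eqn:rr}). Hence $b^{(T)}$ is safe, and $\psi_T\geq r_0+\dots+r_T$.

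Now let a safe input $u$ satisfy (\ref{eqn:price}). Then $q_T(u)\geq(r_0+\dots+r_T)/\rho$ for all $T\leq N$. Applying (\ref{eqn:abel}) with $t_f=N$ and $w_k=r_k$ gives
$$
1\geq y_N(u)=\sum_{k=0}^Nr_ku_k\geq\frac1\rho\sum_{k=0}^Nr_k^2.
$$
Thus $\rho_N\geq G_N$, which proves point~2.
\end{proof}

\begin{remark}
The lower bound uses only the linear inequality $y_N(u)\leq1$. It therefore also holds for controllers that may apply negative inputs, and for the expected charge of randomized controllers.
\end{remark}

\begin{remark}
Reversing (\ref{eqn:extremal}) gives the decreasing response $(r_0,\dots,r_N,0,\dots)$, a truncated discrete analogue of the diffusion kernel $t^{-1/2}$ in~\cite{MM}. The two systems have the same Bode magnitude plot, yet their prices are $G_N$ and $1$. The factorization (\ref{eqn:rr}) of a running sum is also used, for a different extremal problem, in private continual counting~\cite{DMPST}.
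\end{remark}

\begin{remark}
The start at rest is needed for the upper bound. Let $M>1$ and $u_{\max}=y_{\max}=1$, and take $g_t=M^{t-N}$ for $t\leq N$ and $g_t=0$ afterwards. Let an unforced delay line with a non-zero initial state add $1-M^{-N}$ to $y_N$ only. A single pulse of height $M^{T-N}$ at time $T\leq N$ is safe, and every safe input obeys $\sum_{k\leq N}M^{-k}u_k\leq M^{-N}$. By (\ref{eqn:abel}), $\rho_N\geq(1-1/M)(N+1)$.
\end{remark}

Without convexity, inputs designed for different horizons cannot be averaged. The price can then grow like $\sqrt N$, and its worst-case value is again explicit. The choice of shift in the proof follows the idea of the cycle lemma~\cite{DM}.

\begin{theorem}\label{thm:nonconvex}
Let $1\leq N<\infty$ and $\Gamma=(1+\sqrt{4N+1})/2$. Under Assumptions~\ref{ass:rest}--\ref{ass:nontrivial}, $\rho_N\leq\Gamma$. Moreover, $\rho_N$ can be arbitrarily close to $\Gamma$ for systems that satisfy these assumptions with $n=p=1$ and smooth increasing $f$ and $h$.
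\end{theorem}
\begin{proof}
Note that $\Gamma>1$ and $N/\Gamma=\Gamma-1$. Scale the input so that $\psi_0=1$. Then $\psi_T\leq T+1$ by (\ref{eqn:subadd}). If $\psi_N\leq\Gamma$, the safe pulse $(1,0,\dots)$ satisfies (\ref{eqn:price}) with $\rho=\Gamma$.

Suppose that $\psi_N>\Gamma$, and let $b\in\mathcal{S}_N$ attain $\psi_N$. Choose $s\in\{0,\dots,N+1\}$ to minimize
$$
\Delta_s=q_{s-1}(b)-s/\Gamma.
$$
Since $\Delta_0=0$ and $\Delta_{N+1}>1-1/\Gamma>0$, we have $s\leq N$ and $\Delta_s\leq0$. The shifted input $u=(b_s,b_{s+1},\dots)$ is safe. For $T\leq N-s$, the inequality $\Delta_{s+T+1}\geq\Delta_s$ gives
$$
q_T(u)\geq(T+1)/\Gamma\geq\psi_T/\Gamma.
$$
For $N-s<T\leq N$, the inequality $\Delta_s\leq0$ gives
$$
q_T(u)=\psi_N-q_{s-1}(b)\geq\psi_N-(\Gamma-1)\geq\psi_N/\Gamma,
$$
where the last step uses $\psi_N\geq\Gamma$. Hence $\rho_N\leq\Gamma$.

For the lower bound, fix $\theta\in(1/\Gamma,1)$. Let $\sigma$ be a smooth increasing function that equals $0$ on $(-\infty,1/\Gamma]$ and $1$ on $[\theta,\infty)$. Consider
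$$
x_{t+1}=x_t+\sigma(u_t),\quad y_t=x_t+u_t,
$$
with $u_{\max}=y_{\max}=1$. The pulse $(1,0,\dots)$ is safe, so $\psi_0=1$. The input that equals $1/\Gamma$ before time $N$, one at time $N$ and zero afterwards is also safe, so $\psi_N\geq N/\Gamma+1=\Gamma$.

Let $u$ be any safe input. If $u_0<\theta$, then $q_0(u)<\theta\psi_0$. If $u_0\geq\theta$, then $x_t\geq1$ and hence $u_t=0$ for all $t\geq1$, so $q_N(u)\leq1<\theta\psi_N$. Therefore $\rho_N\geq1/\theta$, which tends to $\Gamma$ as $\theta\to1/\Gamma$.
\end{proof}

\subsection{Linear systems}
The order of the extremal system (\ref{eqn:extremal}) grows with $N$. We now show that some growth is necessary, because the price of a linear system is bounded in terms of its order alone. The key estimate is in the spirit of the pointwise inequalities for exponential sums in~\cite{BE}. We scale the outputs so that $y_{i,\max}=1$.

\begin{lemma}\label{lem:trace}
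Let a linear system (\ref{eqn:lin}) of order $n$ satisfy Assumptions~\ref{ass:rest}--\ref{ass:nontrivial}. Then $g_{i,t}\,\psi_{t-1}\leq n$ for every output $i$ and every $t\geq1$.
\end{lemma}
\begin{proof}
Let $b\in\mathcal{S}_{t-1}$ attain $\psi_{t-1}$. For $0\leq j,k\leq t-1$, define
$$
H_{jk}=g_{i,t+j-k}\,b_k=(C_iA^j)(A^{t-1-k}Bb_k),
$$
where $C_i$ is row $i$ of $C$. The matrix $H$ has rank at most $n$. It is non-negative, and row $j$ sums to $y_{i,t+j}(b)\leq1$. Hence it has at most $n$ non-zero eigenvalues, counted with multiplicity, and each has modulus at most one. Its trace $g_{i,t}\psi_{t-1}$ is therefore at most $n$.
\end{proof}

\begin{theorem}\label{thm:order}
The following statements hold for linear systems under Assumptions~\ref{ass:rest}--\ref{ass:nontrivial}.
\begin{itemize}
\item[1)] For order $n\geq1$, any number of outputs and any $\delta\in(0,1)$,
$$
\rho_\infty\leq\frac{1+\ln((n+1)/\delta)}{1-\delta}.
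$$
In particular, $\rho_\infty\leq\ln n+\ln\ln n+O(1)$ as $n\to\infty$.
\item[2)] For all large $n$, there is a stable, externally positive system of order at most $n$, with one output and $D=1$, for which
$$
\rho_\infty\geq\ln n-2\ln\ln n-O(1).
$$
\end{itemize}
The implied constants are absolute.
\end{theorem}
\begin{proof}
\textit{Upper bound.} For each $T\geq0$, take an input in $\mathcal{S}_T$ that attains $\psi_T$, and set to zero its entries at all times $k$ with $\psi_k\leq\delta\psi_T$. Call the result $b^{(T)}\in\mathcal{S}_T$. The deleted times form an initial interval, possibly empty, so the deleted charge is at most $\delta\psi_T$. With $\psi_{-1}=0$, define
$$
\hat u=\sum_{T=0}^\infty\mu_Tb^{(T)},\qquad\mu_T=\frac{\psi_T-\psi_{T-1}}{\psi_T}.
$$
All terms are non-negative, and convergence at each time follows from (\ref{eqn:load}) below. Keeping only the terms with $T\leq t$ gives
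\begin{equation}\label{eqn:gain}
q_t(\hat u)\geq(1-\delta)\sum_{T=0}^t\mu_T\psi_T=(1-\delta)\psi_t.
\end{equation}

Fix a time $t$ and one constraint. Let $Y_T$ be $y_{i,t}(b^{(T)})$ for the $i$th output constraint, and $b^{(T)}_t/u_{\max}$ for the input constraint. If $\psi_T\geq\psi_t/\delta$, then $b^{(T)}$ vanishes up to time $t$, so $Y_T=0$. With $z_0=\psi_t/(n+1)$, we claim that for every $T$,
\begin{equation}\label{eqn:YT}
Y_T\leq\psi_T/\max\{\psi_T,z_0\}.
\end{equation}
For $\psi_T\geq z_0$ this holds because $b^{(T)}$ is safe. If $\psi_T<z_0$, then $T<t$, so $b^{(T)}_t=0$. In addition, Lemma~\ref{lem:trace} and (\ref{eqn:subadd}) show that for $0\leq k\leq T$,
$$
g_{i,t-k}\leq\frac{n}{\psi_{t-T-1}}\leq\frac{n}{\psi_t-\psi_T}\leq\frac1{z_0}.
$$
Thus $y_{i,t}(b^{(T)})\leq\psi_T/z_0$, which proves (\ref{eqn:YT}). It follows that
\begin{align}
\sum_T\mu_TY_T&\leq\sum_{T:\,\psi_T<\psi_t/\delta}\frac{\psi_T-\psi_{T-1}}{\max\{\psi_T,z_0\}}\nonumber\\
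&\leq\int_0^{\psi_t/\delta}\frac{dz}{\max\{z,z_0\}}\nonumber\\
&=1+\ln\frac{n+1}{\delta}=:\gamma.\label{eqn:load}
\end{align}
By linearity, $\hat u/\gamma$ is safe. Together with (\ref{eqn:gain}), this gives $\rho_\infty\leq\gamma/(1-\delta)$. The choice $\delta=1/\ln n$ gives the asymptotic form.

\textit{Lower bound.} Let $d=\lceil(\ln n)^2\rceil$ and $m=\lfloor n/(2d)\rfloor$, with $n$ so large that $m\geq2$. We use the normalized Fej\'er kernel
$$
W(\theta)=\Bigl|\frac1m\sum_{k=0}^{m-1}e^{2\pi\mathrm{i}k\theta}\Bigr|^2.
$$
It is an even trigonometric polynomial of period one and degree $m-1$. Its constant coefficient is $1/m$, and $0\leq W\leq W(0)=1$. For $j=1,\dots,d$, put
$$
\alpha_j=m^{-(j-1)/d},\qquad c_j=\alpha_j-\alpha_{j+1},
$$
where $\alpha_{d+1}=0$. For an integer $M\geq m$ and $\xi\in(0,1)$, define
\begin{equation}\label{eqn:fejer}
g_t=\xi^t\sum_{j=1}^dc_jW(t/M^j),\quad t\in\mathbb{N}_0.
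\end{equation}
This sequence is non-negative and has $g_0=1$. It is a combination of at most $(2m-1)d\leq n$ geometric sequences with ratios of modulus $\xi$. It therefore has a stable real realization of order at most $n$. Let $u_{\max}=y_{\max}=1$.

We first bound the optimal charges from below. Put $T_j=M^{j-1}-1$ and $Q_j=1/(\alpha_j+1/m)$, and spread the charge $Q_j$ evenly over the times $0,\dots,T_j$. Since $W\geq0$, the output satisfies
$$
y_t\leq Q_j\sum_{l=1}^dc_l\,\frac1{M^{j-1}}\sum_{k=0}^{T_j}W\Bigl(\frac{t-k}{M^l}\Bigr).
$$
For $l<j$, the inner average covers whole periods of length $M^l\geq m$, so it equals $1/m$. For $l\geq j$ it is at most one. Hence $u_t\leq y_t\leq Q_j(1/m+\alpha_j)=1$. The input is safe, and $\psi_{T_j}\geq Q_j$.

Next, let $\tau=M^d$ and $\omega=\min_{0\leq\theta\leq1/M}W(\theta)$. For $0\leq k\leq T_j$, we have
$$
W((\tau-k)/M^j)=W(k/M^j)\geq\omega.
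$$
A safe input satisfying (\ref{eqn:price}) with $N=\infty$ thus obeys
$$
1\geq y_\tau(u)\geq\xi^\tau\omega\sum_{j=1}^dc_jq_{T_j}(u)\geq\frac{\xi^\tau\omega}{\rho}\sum_{j=1}^dc_jQ_j.
$$
To estimate the last sum, let $\eta=1-m^{-1/d}$. Then $c_j\geq\eta\alpha_j$ and
$$
\alpha_jQ_j\geq1-\frac1{m\alpha_j}=1-(1-\eta)^{d-j+1}.
$$
Using $1-e^{-z}\geq z-z^2/2$ for $z\geq0$ and $d\geq(\ln m)^2$, we obtain
$$
\sum_{j=1}^dc_jQ_j\geq\eta d-1\geq\ln m-\frac32.
$$
By taking $M$ large and then $\xi$ close to one, we can bring $\xi^\tau\omega$ arbitrarily close to one. For such a choice,
$$
\rho_\infty\geq\ln m-2=\ln n-2\ln\ln n-O(1).
$$
This proves point~2.
\end{proof}

\begin{remark}
The linear systems in~\cite{TDJ} have $A,B\geq0$ and $D>0$, with no sign condition on $C$. The response (\ref{eqn:fejer}) has such a realization of twice the order, which need not be internally stable. Write $A=A^+-A^-$ and $B=B^+-B^-$ with non-negative parts, and use the matrices
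$$
\begin{bmatrix}A^+&A^-\\A^-&A^+\end{bmatrix},\quad
\begin{bmatrix}B^+\\B^-\end{bmatrix},\quad
\begin{bmatrix}C&-C\end{bmatrix}.
$$
Doubling the order changes only the $O(1)$ term. If $C\geq0$ is also required, Theorems~\ref{thm:convex} and~\ref{thm:order} place the worst price at order $n$ between $G_n$ and $(1+o(1))\ln n$. We do not determine the leading constant for this subclass.
\end{remark}

\section{APPLICATION TO FAST CHARGING}\label{sec:battery}
In battery charging, $u_t$ is the current, $q_T$ is proportional to the delivered charge, and $t_f$ is the time at which the user unplugs. We add a temperature limit to the equivalent-circuit model of~\cite{TDJ}, and then consider the cost used there.

\subsection{Equivalent-circuit models with a temperature limit}
Let $x_1,x_2$ be the voltages across two RC links, $x_3$ the state of charge and $x_4$ the temperature above ambient. With sampling time $t_s$ and positive parameters, the model is
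\begin{align*}
x_{j,t+1}&=\Bigl(1-\frac{t_s}{R_jC_j}\Bigr)x_{j,t}+\frac{t_s}{C_j}u_t,\quad j=1,2,\\
x_{3,t+1}&=x_{3,t}+\frac{t_s}{Q}u_t,\\
x_{4,t+1}&=\Bigl(1-\frac{t_s}{R_{\rm th}C_{\rm th}}\Bigr)x_{4,t}\\
&\quad+\frac{t_s}{C_{\rm th}}\Bigl(R_0u_t^2+\frac{x_{1,t}^2}{R_1}+\frac{x_{2,t}^2}{R_2}\Bigr).
\end{align*}
We limit the current, the voltage $x_{1,t}+x_{2,t}+\beta x_{3,t}+R_0u_t$ and the temperature $x_{4,t+1}$. The temperature is nonlinear and increases with the state, so Theorems~1--3 of~\cite{TDJ} do not apply.

Suppose that $x_0=0$ and that $t_s$ does not exceed any of the three time constants. Then $f$ and $h$ are convex and increasing on the non-negative orthant, and a small pulse is safe. By Theorem~\ref{thm:convex}, one current profile delivers at least a fraction $1/G_N$ of the optimal charge for every $t_f\leq N$, whatever the parameters.

The price can be computed in an idealized case. Neglect cooling and the RC links, and suppose that only the temperature limit binds. After scaling, the safe inputs are those with $u\geq0$ and $\sum_tu_t^2\leq1$, so $\psi_T=\sqrt{T+1}$. This is a budget problem of the kind studied in~\cite{BKK}. The largest admissible input spends the whole budget at time zero, so bang-ride charging loses a factor $\sqrt{N+1}$.

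Let $e_t=\sqrt{t+1}-\sqrt t$ for $t\leq N$, and $e_t=0$ afterwards. The input $e/\|e\|_2$ satisfies (\ref{eqn:price}) with $\rho=\|e\|_2$. Conversely, $e$ is decreasing, so (\ref{eqn:abel}) gives $\|e\|_2\geq\sum_te_tu_t\geq\|e\|_2^2/\rho$ for any safe $u$ satisfying (\ref{eqn:price}). Hence
$$
\rho_N=\|e\|_2=\tfrac12\sqrt{\ln N}+o(1).
$$
The constraint in this example involves only one state. Thus the bound in Theorem~\ref{thm:order} does not extend to convex nonlinear systems.

\subsection{The integrated state of charge}
Up to scaling and a shift of one sample, the charging examples in~\cite{TDJ} maximize $J_T(u)=\sum_{t=0}^Tq_t(u)$. Our upper bounds cover this cost by (\ref{eqn:abel}). The lower bounds also hold for this cost alone, up to a factor of four.

To see this, note that an input attaining $\psi_{\lfloor T/2\rfloor}$ gives
$$
J_T\geq\frac{T+1}{2}\psi_{\lfloor T/2\rfloor}\geq\frac{T+1}{4}\psi_T
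$$
by (\ref{eqn:subadd}), while $J_T(u)\leq(T+1)q_T(u)$ for every safe $u$. An input within a factor $\rho$ of optimal for all $J_T$ with $T\leq N$ therefore has $q_T(u)\geq\psi_T/(4\rho)$, so $\rho\geq\rho_N/4$.

\section{CONCLUSIONS}\label{sec:conclusion}
We determined the worst-case cost of not knowing the horizon for single-input systems that start at rest, respond monotonically to non-negative inputs, and must remain safe at all times. For horizons up to $N$, it is Landau's constant $G_N$ in the linear and convex cases and $(1+\sqrt{4N+1})/2$ in general. For externally positive linear systems of order $n$ and unbounded horizons, it is $(1+o(1))\ln n$. The lower bounds apply to every selector architecture. The matching upper bounds use a model of the plant, and we have not studied whether model-free tuning can approach them. The leading constant for internally positive systems of a given order also remains to be found.

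\end{document}
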